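# Quadratically Convergent Successive Approximation Methods for Tame Composite Problems Below a Sharp Łojasiewicz Threshold

Claude

*Autonomous unpublished manuscript*

Convergence rates for successive approximation methods usually rest on a nonsingularity property of the approximation problems, which can fail for every choice of multiplier. We show how to obtain a quadratic rate from a condition on the original problem alone. We minimize $\varphi(c(x))$, where $c$ has locally Lipschitz derivatives of order $p\ge2$ and $\varphi$ is locally Lipschitz and tame (for example, semialgebraic) with a known stratification. A standard descent step is supplemented by a step that eliminates variables from a Taylor polynomial of degree $p$. If a cluster point of the iterates has Łojasiewicz exponent less than $p/(p+1)$, then the whole sequence converges to it Q-quadratically. No strict complementarity, isolated solution, or unique or noncritical multiplier is required. The corresponding growth condition also suffices if the descent step globally minimizes a model of degree $p$. The threshold is sharp: at exponent $p/(p+1)$, every deterministic method that uses local information is at best linear on some convex problem. For $p=2$ and convex $\varphi$, the exponent $1/2$ that gives first-order methods a linear rate therefore gives a quadratic rate, with only convex subproblems. We apply this to nonlinear and semidefinite programming through an exact penalty. All rates are asymptotic.

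*Key words*: constrained optimization; composite optimization; sequential quadratic programming; quadratic convergence; calmness; quadratic growth; Łojasiewicz inequality; critical multipliers

*MSC2020 subject classification*: Primary: 90C30; secondary: 49M15, 65K05, 90C22, 90C31

## 1. Introduction

We are interested in the constrained problem

$$\min f_0(x)\quad\text{over } x\in X:=\{x\in\mathbb R^n: g(x)\in K\},\tag{1}$$

with $K$ closed, convex, and semialgebraic. More generally, we consider the composite problem

$$\min F(x):=\varphi(c(x))\quad\text{over } x\in\mathbb R^n.\tag{2}$$

Throughout, $p\ge2$ is an integer and $c:\mathbb R^n\to\mathbb R^m$ is of class $\mathscr C^{p,1}$, meaning that its derivatives of order $p$ are locally Lipschitz. The function $\varphi:\mathbb R^m\to\mathbb R$ is locally Lipschitz and *tame*, that is, definable in an o-minimal structure on the real field. Semialgebraic functions are the main example. We do not assume that $c$ is tame or, before §4, that $\varphi$ is convex. Problem (1) leads to (2) through the exact penalty function $f_0(x)+\eta\,d(g(x),K)$.

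Levy [22] analyzed methods that solve (1) through a succession of simpler problems whose parameters, such as multipliers, need only approach a target set. His rate theorem assumes a calmness property of the solutions to the approximation problems. This leaves the question of whether a fast method exists when only the original problem is known to be calm. A better choice of parameters need not be enough. For the constraint $x^2=0$, for example, the primal sequential quadratic programming (SQP) method of [22] halves the error at each step, whatever multipliers it is given.

We use two standard conditions on the original problem, each with an exponent $\theta\in[1/2,1)$ and a constant $\kappa>0$. The first is the *Łojasiewicz inequality*

$$d(0,\partial F(x))\ge\kappa\,(F(x)-F(\bar x))^\theta\quad\text{for all $x$ near $\bar x$ with } F(x)>F(\bar x),\tag{3}$$

where $\partial F$ is the limiting subdifferential of Rockafellar and Wets [27]. The second is the *growth condition*

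$$F(x)\ge F(\bar x)+\kappa\,d(x,S)^{1/(1-\theta)}\quad\text{for all $x$ near $\bar x$},\qquad S:=\{x:F(x)=F(\bar x)\}.\tag{4}$$

For $\theta=1/2$, condition (4) is quadratic growth, and (3) is the usual hypothesis for linear convergence of first-order methods (Attouch et al. [3], Li and Pong [24]; see also Drusvyatskiy and Lewis [9]). Its connection with calmness is recalled in §4.

Our method can be built on any successive approximation method whose steps have the following property.

**Base steps.** Fix $q\ge2$, $a>0$, and a function $b\ge0$ that is bounded on bounded sets. A point $y$ is a *base step of power $q$* from $x$ if

$$F(y)+a\|y-x\|^q\le F(z)+b(x)\|z-x\|^q\quad\text{whenever }\|z-x\|\le1.\tag{5}$$

Linearizing $c$ gives base steps of power $2$, through convex subproblems when $\varphi$ is convex. Replacing $c$ by its Taylor polynomial of degree $p$ gives base steps of power $p+1$, through subproblems that are generally nonconvex.

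In §2 we add an *elimination step* and a rule for accepting it. The main result, Theorem 2.1, concerns any cluster point $\bar x$ of the iterates and any $\theta<p/(p+1)$. It gives Q-quadratic convergence to $\bar x$ if $q=2$ and (3) holds, or if $q=p+1$ and (4) holds. Theorem 2.2 shows that no deterministic method using local information can guarantee more than a linear rate when $\theta=p/(p+1)$. In §3 we prove that every cluster point is stationary, and we construct base steps. In §4 we apply the case $p=2$ to problem (1).

The results assume exact arithmetic and an explicit stratification of $\varphi$, which is available for the usual polyhedral and conic constraints. The constant in the quadratic estimate, and the iteration from which it holds, depend on the limit. We make no claim about practical performance.

There is a large literature on fast convergence for degenerate problems. Stabilized SQP, augmented Lagrangian, and LP-Newton methods dispense with constraint qualifications (Izmailov and Solodov [18], Fernández and Solodov [14], Facchinei et al. [11]). Their analysis uses a primal-dual error bound, typically obtained by starting near a noncritical multiplier; Izmailov and Solodov [19] describe the difficulties near critical ones. Hang and Sarabi [15] extend stabilized SQP to piecewise linear-quadratic composite problems, and they leave the semidefinite case and globalization open. Wright [29], Izmailov and Solodov [17], Bareilles et al. [4], and Feng et al. [13] identify active structure and then apply Newton steps, under second-order conditions. Anitescu [2] obtains superlinear convergence to an isolated solution from quadratic growth and the Mangasarian-Fromovitz condition, using quadratically constrained subproblems. Nonisolated solutions have been treated for sharp minima (Burke and Ferris [6]), for smooth functions (Yue et al. [30], Rebjock and Boumal [26]), for proximal Newton methods (Lee and Wright [21]), and for linear semidefinite programs (Mohammad-Nezhad et al. [25]). For smooth functions, Zhou et al. [31] prove superlinear convergence of cubic regularization when $\theta<2/3$, with an order that tends to one at the threshold. We know of no earlier quadratic rate for (2) under (3) or (4) alone, even for $\theta=1/2$ and polyhedral $\varphi$.

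Two ingredients of our method are borrowed. The first is to detect vanishing quantities with a tolerance that decreases more slowly than the error, as in Facchinei et al. [12] and Izmailov and Solodov [17]. The second is to replace a degenerate equation by one of its derivatives. This is *deflation* (Lecerf [20], Leykin et al. [23], Hauenstein and Wampler [16]), and in the form used here it is the choice of a hypersurface of maximal contact from resolution of singularities. In our setting, deflation must stop at order $p$. It need not isolate the limit, and the manifold it produces need not consist of solutions. The new part of the argument shows that the variables left undetermined eventually stop changing.

## 2. Convergence rate

Consider first the problem

$$\min x_4^2\quad\text{subject to } x_1x_2=0,\quad x_1x_3=0,\quad x_4^2=0.$$

Its solution set is the union of a plane and a line. At the origin, all constraint gradients vanish and the Hessian of the Lagrangian is singular for every multiplier, so every multiplier is critical. The linearized constraints force SQP to halve $x_4$. Nevertheless, differentiation shows that the penalty function satisfies (3) with $\theta=1/2$. Moreover, derivatives of the constraints supply the regular equations $x_1=0$ and $x_4=0$, on whose solution set the objective and all constraints vanish. The elimination step looks for such equations in general.

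### 2.1. The elimination step

By van den Dries and Miller [28, 4.8], $\mathbb R^m$ is a finite disjoint union of $\mathscr C^{p+2}$ submanifolds, called *strata*, with two properties. The restriction of $\varphi$ to each stratum is $\mathscr C^{p+2}$, and a stratum that meets the closure of a different stratum has the smaller dimension. We fix such a stratification.

The nearest-point projection $\pi$ onto a stratum $M$ is single valued and $\mathscr C^{p+1}$ near each point of $M$. Define

$$\Phi=(\Phi_0,\Phi_1,\dots,\Phi_m):=(\varphi\circ\pi\circ c,\;c-\pi\circ c).$$

If $c(\bar x)\in M$, then $\Phi$ is $\mathscr C^{p,1}$ near $\bar x$ and $\Phi(\bar x)=(F(\bar x),0)$. With $L$ a local Lipschitz constant of $\varphi$, we also have

$$|F(x)-\Phi_0(x)|\le L\,\|(\Phi_1(x),\dots,\Phi_m(x))\|\quad\text{for $x$ near }\bar x.\tag{6}$$

Let $T$ be the operation that deletes all terms of degree greater than $p$ from a polynomial. Call a pair $(\alpha,l)$, consisting of a multi-index and a component index, *admissible* if $1\le|\alpha|\le p$, with $|\alpha|\ge2$ when $l=0$. Order the admissible pairs first by $|\alpha|$ and then lexicographically.

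**The elimination step at $x$ with tolerance $\tau$.**

1. Choose a stratum $M$ of least dimension among those with $d(c(x),M)\le\tau$. If $\pi$ is not single valued and $\mathscr C^{p+1}$ near $c(x)$, the step is undefined. Otherwise, let $\Psi(u)$ be the Taylor polynomial of degree $p$ of $u\mapsto\Phi(x+u)$ at $0$.

2. Let the *pivot* be the first admissible pair $(\alpha,l)$ with $|\partial^\alpha\Psi_l(0)|>\tau$. If there is none, go to 4.

3. Let $i$ be the first index with $\alpha_i>0$, and obtain $\alpha'$ from $\alpha$ by reducing $\alpha_i$ by one. Write $u=(v,u_i)$, and put $e:=\partial^{\alpha'}\Psi_l$ and $A:=\partial^\alpha\Psi_l(0)$. Compute the polynomials
$$V^0:=0,\qquad V^{s+1}(v):=T\big[V^s(v)-e(v,V^s(v))/A\big]\quad(s=0,\dots,p-1).\tag{7}$$
Record the relation $u_i=V(v)$, where $V:=V^p$. Replace $\Psi$ by the polynomial $T[\Psi(v,V(v))]$ in the remaining variables, and return to 2.

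4. Set the remaining variables to zero, and evaluate the recorded relations in reverse order. The resulting vector $d\in\mathbb R^n$ is the step.

There are at most $n$ passes through 3. For $p=2$, each pass takes $O(mn^2)$ arithmetic operations, so the step takes $O(mn^3)$ operations once the initial polynomial is formed.

The next proposition assumes only stationarity. We write $u_I$ for the subvector of $u$ with indices in $I$.

**Proposition 2.1.** *Suppose that $F(z)\ge F(\bar x)-\bar b\|z-\bar x\|^2$ for some $\bar b$ and all $z$ near $\bar x$. Then there are a set $I\subseteq\{1,\dots,n\}$ and constants $C,\nu>0$ with the following property. Whenever $0<\tau\le\nu$ and $\epsilon:=\|x-\bar x\|\le\nu\tau$, the elimination step $d$ is defined and satisfies*

$$d_I=0,\qquad\|d\|\le C\epsilon,\tag{8}$$

$$|F(x+d)-F(\bar x)|\le C\epsilon^{p+1},\tag{9}$$

$$\|x+d-\bar x\|\le C\big(\|(x-\bar x)_I\|+\epsilon^2\big).\tag{10}$$

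**Proof.** We will decrease $\nu$ finitely many times. Let $M$ be the stratum containing $c(\bar x)$. For small $\nu$, we have $d(c(x),M)\le\tau$, and every stratum within distance $\tau$ of $c(x)$ has $c(\bar x)$ in its closure. Any such stratum other than $M$ has larger dimension. Hence $M$ is chosen, and the step is defined. The constant term of $\Psi_0$ does not affect the step, so we subtract $F(\bar x)$ from it.

*Orders of polynomials.* Consider polynomials of bounded degree whose coefficients depend on $x$. Write $P=\mathcal O_j$ if, for every $i$, the coefficients of degree $i$ in $P$ are $O(\epsilon^{\max\{j-i,0\}})$. The following rules can be checked on monomials.

- We have $\mathcal O_j\mathcal O_{j'}=\mathcal O_{j+j'}$, and for $j\ge1$ a first derivative of $\mathcal O_j$ is $\mathcal O_{j-1}$.
- Substituting $\mathcal O_1$ polynomials for the variables preserves $\mathcal O_j$.
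- The operation $T$ preserves $\mathcal O_j$, and $P-TP=\mathcal O_{p+1}$ when $P$ has bounded coefficients.
- The value of $\mathcal O_j$ at a point of size $O(\epsilon)$ is $O(\epsilon^j)$.

*The iteration (7).* Suppose that $e=\mathcal O_1$ and that $A=\partial_ie(0)$ is bounded away from zero. The divided difference of $e$ in the variable $u_i$ is a polynomial with constant term $A$. Therefore

$$e(v,W)-e(v,W')=(A+\mathcal O_1)(W-W')\quad\text{for polynomials } W,W'=\mathcal O_1.\tag{11}$$

Put $R^s:=e(v,V^s)$, so that $R^0=\mathcal O_1$. Assume that $V^s=\mathcal O_1$ and $R^s=\mathcal O_{s+1}$ for some $s<p$. Then $V^{s+1}-V^s=-R^s/A+\mathcal O_{p+1}$, and (11) gives $R^{s+1}=\mathcal O_{s+2}$. By induction,

$$V=\mathcal O_1,\qquad e(v,V(v))=\mathcal O_{p+1}.\tag{12}$$

The same argument applies to fixed polynomials if $\mathcal O_j$ is read as "has no terms of degree less than $j$."

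*A reference computation.* Let $\bar\Psi$ be the Taylor polynomial of degree $p$ of $\Phi(\bar x+\cdot)-\Phi(\bar x)$. Apply parts 2 and 3 of the elimination step to $\bar\Psi$ with tolerance zero, and mark all resulting objects with bars. Let $I$ index the variables that remain at the end. We claim that, at every stage,

$$\bar\Psi(0)=0,\qquad\nabla\bar\Psi_0(0)\in\operatorname{span}\{\nabla\bar\Psi_l(0):l\ge1\}.\tag{13}$$

To check this initially, let $w$ be orthogonal to $\nabla\Phi_l(\bar x)$ for all $l\ge1$. By (6),

$$F(\bar x+tw)=F(\bar x)+t\langle\nabla\Phi_0(\bar x),w\rangle+O(t^2).$$

The hypothesis, applied with both signs of $t$, forces $\langle\nabla\Phi_0(\bar x),w\rangle=0$. This gives (13) at the first stage.

Now suppose that (13) holds and the pivot has $|\alpha|=j$. Then

$$\bar\Psi\text{ has no terms of degree less than } j.\tag{14}$$

Indeed, all admissible coefficients of lower degree vanish by the choice of pivot. The constant terms vanish by (13), and so do the linear terms of $\bar\Psi_0$ when $j\ge2$. It follows that $\bar e(0)=0$, and then $\bar V(0)=0$ by (7). The chain rule now gives (13) at the next stage.

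By the version of (12) for fixed polynomials, $\bar e(v,\bar V(v))$ has no terms of degree at most $p$. When the reference computation stops, all admissible coefficients vanish, so (13) shows that the final polynomial $\bar\Psi$ is zero.

*Comparison of the two computations.* Let $\xi$ denote $x-\bar x$, restricted to the current variables. We show by induction that both computations use the same pivots and that

$$\Psi(u)=\bar\Psi(\xi+u)+\mathcal O_{p+1}.\tag{15}$$

Initially, (15) is Taylor's theorem applied to the derivatives of $\Phi$.

Assume (15) at some stage. Then $\partial^\alpha\Psi_l(0)=\partial^\alpha\bar\Psi_l(0)+O(\epsilon)$ for all $|\alpha|\le p$. For small $\nu$, such a number exceeds $\tau$ in modulus exactly when its barred counterpart is nonzero. Thus either both computations stop, or both choose the same pivot. In the second case, $A$ is bounded away from zero.

Let $j:=|\alpha|$ for this pivot. Differentiating (15) gives

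$$e(u)=\bar e(\xi+u)+\mathcal O_{p+2-j}.\tag{16}$$

Since $\bar e(0)=0$, we have $e=\mathcal O_1$, so (12) applies. Write $\xi=(\xi',\xi_i)$ and define

$$\tilde V(v):=\bar V(\xi'+v)-\xi_i=\mathcal O_1.$$

By (16) and the property of $\bar V$ noted above, $e(v,\tilde V)=\mathcal O_{p+2-j}$. Combining this with (11) and (12) gives

$$(A+\mathcal O_1)(V-\tilde V)=\mathcal O_{p+2-j}.$$

If $V-\tilde V=\mathcal O_s$ with $s<p+2-j$, this identity implies $V-\tilde V=\mathcal O_{s+1}$. Starting from $s=1$, we conclude that

$$V-\tilde V=\mathcal O_{p+2-j}.\tag{17}$$

By (14), the divided difference of $\bar\Psi$ in its $i$th variable has no terms of degree less than $j-1$. Hence

$$\begin{aligned}\Psi(v,V)&=\bar\Psi(\xi'+v,\xi_i+V)+\mathcal O_{p+1}\\&=\bar\Psi(\xi'+v,\xi_i+\tilde V)+\mathcal O_{j-1}\mathcal O_{p+2-j}+\mathcal O_{p+1}\\&=\bar\Psi\big(\xi'+v,\bar V(\xi'+v)\big)+\mathcal O_{p+1}.\end{aligned}$$

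The truncations in the two computations change the two sides by $\mathcal O_{p+1}$. This proves (15) at the next stage.

*Conclusion.* Both computations leave the variables indexed by $I$, and each $V$ is $\mathcal O_1$. This gives (8).

The final $\Psi$ is $\mathcal O_{p+1}$ by (15). Each truncation changes the value at the corresponding subvector of $d$ by $O(\epsilon^{p+1})$. The initial polynomial therefore satisfies $\Psi(d)=O(\epsilon^{p+1})$. Taylor's theorem gives $\Phi(x+d)-\Phi(\bar x)=O(\epsilon^{p+1})$, and (9) follows from (6).

Finally, let $d'$ be the subvector of $d$ corresponding to $v$ in one pass. Since $j\le p$, (17) gives

$$\xi_i+d_i=\bar V(\xi'+d')+O(\epsilon^2)=O(\|\xi'+d'\|+\epsilon^2).$$

Applying this to the passes in reverse order, starting from $(\xi+d)_I=\xi_I$, proves (10). ∎

**Remark.** For a pivot of degree $j$, the eliminated variable is controlled only to order $\epsilon^{p+2-j}$. By (14), however, the sensitivity of $\Psi$ to that variable is of order $\epsilon^{j-1}$. This balance is why (9) retains the full accuracy of the Taylor polynomial.

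### 2.2. Convergence rate for successive approximation methods with elimination

The method keeps a *budget* $B_k$, which bounds the total length of all elimination steps accepted from iteration $k$ onward.

**The method with elimination.** Choose $x_0$ and $\sigma>0$. Put $\sigma_k:=\sigma(k+1)^{-1/p}$, $\tau_k:=\sqrt{\sigma_k}$, and $B_0:=\sigma$.

At iteration $k$, compute a base step $y_k$ from $x_k$ and its decrease $\delta_k:=F(x_k)-F(y_k)$, which is nonnegative by (5). If $\delta_k=0$, stop, and regard all later iterates as equal to $x_k$. Otherwise, compute the elimination step $d_k$ at $x_k$ with tolerance $\tau_k$, and apply the first of the following cases that holds.

- (*Long*) If $d_k$ is undefined or $\|d_k\|>B_k/2$, put $x_{k+1}:=y_k$ and $B':=B_k$.
- (*Poor*) If $F(x_k+d_k)>F(x_k)-\delta_k/2$, put $x_{k+1}:=y_k$ and $B':=\min\{B_k,\delta_k\}$.
- (*Accepted*) Otherwise, put $x_{k+1}:=x_k+d_k$ and $B':=B_k/2$.

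Finally, put $B_{k+1}:=\min\{B',\sigma_{k+1}\}$.

The budgets are positive and nonincreasing, and in all three cases

$$F(x_{k+1})\le F(x_k)-\delta_k/2.\tag{18}$$

We need a standard type of estimate for base steps. The use of Ekeland's principle in its proof follows Drusvyatskiy et al. [10].

**Lemma 2.1.** *Let $1/2\le\theta<p/(p+1)$. Assume either that $q=2$ and (3) holds, or that $q=p+1$ and (4) holds. Then there are a ball $U$ about $\bar x$ and a constant $C_1$ with the following property. Let $y$ be a base step from $x\in U$, and suppose that $\Delta:=F(x)-F(\bar x)$ and $\delta:=F(x)-F(y)$ are positive. Then*

$$\Delta^{2\theta}\le C_1\delta.\tag{19}$$

*If also $\delta\le\Delta$, then*

$$\|y-x\|\le C_1\big(\Delta^{1-\theta}-(\Delta-\delta)^{1-\theta}\big).\tag{20}$$

**Proof.** Take $U$ so small that $\Delta<1$, and let $\bar b$ bound $b$ on $U$. By concavity of $t^{1-\theta}$, (20) will follow from $\|y-x\|=O(\delta\Delta^{-\theta})$.

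Suppose first that $q=2$ and (3) holds. If $(1+\bar b)\delta\ge\Delta/2$, then (19) is immediate. Otherwise, (5) shows that $x$ minimizes $F+\bar b\|\cdot-x\|^2$ to within $\delta$ on the unit ball about $x$. Ekeland's principle and the sum rule give a point $z$ with

$$\|z-x\|\le\sqrt\delta<1,\qquad d(0,\partial F(z))\le(1+2\bar b)\sqrt\delta.$$

By (5) again, $F(z)\ge F(x)-(1+\bar b)\delta\ge F(\bar x)+\Delta/2$. For small $U$, we may apply (3) at $z$, which gives (19). Taking $z=x$ in (5) then gives $\|y-x\|\le\sqrt{\delta/a}=O(\delta\Delta^{-\theta})$.

Suppose next that $q=p+1$ and (4) holds. Taking $z$ in (5) to be a point of $S$ nearest to $x$ gives

$$\Delta-\delta+a\|y-x\|^{p+1}\le\bar b\,(\Delta/\kappa)^{(p+1)(1-\theta)}.$$

The exponent on the right exceeds one, so $\delta\ge\Delta/2$ for small $U$. This proves (19). If $\delta\le\Delta$, the same inequality gives $\|y-x\|=O(\Delta^{1-\theta})=O(\delta\Delta^{-\theta})$. ∎

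**Theorem 2.1 (Quadratic Convergence).** *Let $\bar x$ be a cluster point of the iterates of the method with elimination for problem (2), and let $1/2\le\theta<p/(p+1)$. Assume one of the following:*

- *The base steps have power $2$, and the Łojasiewicz inequality (3) holds at $\bar x$.*
- *The base steps have power $p+1$, and the growth condition (4) holds at $\bar x$.*

*Then $x_k\to\bar x$, and there is a constant $C$ such that*

$$\|x_{k+1}-\bar x\|\le C\|x_k-\bar x\|^2\quad\text{for all large }k.$$

*Moreover, either the method stops or all but finitely many iterations are accepted.*

**Proof.** We may assume that the method does not stop. Conditions (3) and (4) remain true when $\theta$ is increased, so we may also assume that $\theta>1/2$. Put

$$\epsilon_k:=\|x_k-\bar x\|,\qquad\Delta_k:=F(x_k)-F(\bar x),\qquad\omega:=(p+1)(1-\theta)>1.$$

By (18), $\Delta_k$ decreases strictly to zero. In particular, $\Delta_k$ and $\epsilon_k$ are positive.

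*Step 1. The iterates converge.* Let $E_k:=B_k+C_1\Delta_k^{1-\theta}$, which decreases to zero. We claim that

$$\|x_{k+1}-x_k\|\le E_k-E_{k+1}\quad\text{whenever }x_k\in U.\tag{21}$$

At an accepted iteration, this follows from $\|d_k\|\le B_k/2\le B_k-B_{k+1}$. At any other iteration, $\delta_k=\Delta_k-\Delta_{k+1}$, and it follows from (20).

Choose $k_0$ with $\epsilon_{k_0}+E_{k_0}$ less than the radius of $U$. By (21) and induction, the later iterates stay in $U$ and have finite total length. Hence $x_k\to\bar x$. For $k\ge k_0$, we also have

$$\sum_{j\ge k,\ j\text{ not accepted}}\|x_{j+1}-x_j\|\le C_1\Delta_k^{1-\theta},\qquad\sum_{j\ge k,\ j\text{ accepted}}\|x_{j+1}-x_j\|\le B_k.\tag{22}$$

*Step 2. Proposition 2.1 applies at all large $k$.* By (18) and (19), $\Delta_{k+1}\le\Delta_k-\Delta_k^{2\theta}/(2C_1)$ for $k\ge k_0$. Convexity of $t^{1-2\theta}$ gives

$$\Delta_{k+1}^{1-2\theta}\ge\Delta_k^{1-2\theta}+\frac{2\theta-1}{2C_1}.$$

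Since $(1-\theta)/(2\theta-1)>1/(p-1)>1/p$, it follows that

$$\Delta_k^{1-\theta}=O\big(k^{-(1-\theta)/(2\theta-1)}\big)=o(\sigma_k).\tag{23}$$

Together with (22) and $B_k\le\sigma_k$, this gives $\epsilon_k=O(\sigma_k)=o(\tau_k)$.

The point $\bar x$ satisfies the hypothesis of Proposition 2.1 by Theorem 3.1 below, whose proof uses only (5) and (18). Since $\tau_k\to0$, the estimates (8)–(10) hold for all large $k$, with one fixed set $I$.

*Step 3. Only finitely many iterations are poor.* Let $k$ be large and poor. Then $x_{k+1}=y_k$, so $\delta_k\le\Delta_k$. By (9),

$$\Delta_k/2\le\Delta_k-\delta_k/2<F(x_k+d_k)-F(\bar x)\le C\epsilon_k^{p+1}.$$

The budget rule gives $B_{k+1}\le\delta_k\le\Delta_k$. Since iteration $k$ is not accepted, (22) yields

$$\epsilon_k\le C_1\Delta_k^{1-\theta}+B_{k+1}=O(\epsilon_k^\omega).$$

This is impossible for large $k$, because $0<\epsilon_k\to0$ and $\omega>1$.

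*Step 4. Infinitely many iterations are accepted.* Otherwise, Step 3 shows that all large iterations are long, and then $B_k=\sigma_k$ for all large $k$. But (22) and (23) then give $\epsilon_k=o(\sigma_k)$, so $\|d_k\|=o(B_k)$ by (8). This is a contradiction.

*Step 5. All large iterations are accepted.* Let $k$ be large and accepted. By (9), $\Delta_{k+1}\le C\epsilon_k^{p+1}$. By (8), neither this iteration nor any later accepted one changes the coordinates indexed by $I$. The first estimate in (22) therefore gives

$$\|(x_k-\bar x)_I\|=\|(x_{k+1}-\bar x)_I\|\le C_1\Delta_{k+1}^{1-\theta}=O(\epsilon_k^\omega).$$

Now (10) gives $\epsilon_{k+1}=O(\epsilon_k^\omega+\epsilon_k^2)=o(\epsilon_k)$. Consequently,

$$B_k\ge2\|d_k\|\ge2(\epsilon_k-\epsilon_{k+1})\ge\epsilon_k.$$

Since $\sigma_{k+1}\ge\sigma_k/2\ge B_k/2$, we have $B_{k+1}=B_k/2\ge\epsilon_k/2$. On the other hand, $\|d_{k+1}\|\le C\epsilon_{k+1}=o(\epsilon_k)$. Thus iteration $k+1$ is not long. By Step 3 it is not poor, so it is accepted. Step 4 and induction prove the claim.

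*Step 6. The rate is quadratic.* By Step 5 and (8), the subvector $(x_k)_I$ is eventually constant. It converges to $\bar x_I$, so it eventually equals $\bar x_I$. Then (10) reads $\epsilon_{k+1}\le C\epsilon_k^2$. ∎

**Remarks.** The set $S$ need not be a manifold near $\bar x$, and no rank is assumed to be constant. The proof uses only the pivots at the point to which the iterates actually converge.

For $p=2$, the theorem covers every exponent $\theta<2/3$. If $c$ is analytic and $\varphi$ is semialgebraic, then (3) holds at each point with some $\theta<1$ (Bolte et al. [5]). The hypothesis on the exponent at that point is then met for all sufficiently large $p$.

### 2.3. Sharpness of the threshold

By a *deterministic local method* we mean any rule that chooses $x_0$, and then chooses each $x_{k+1}$ from the germs of $F$ at $x_0,\dots,x_k$. Such a rule may use all derivatives that exist and unlimited computation.

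**Theorem 2.2 (No Superlinear Rate at the Threshold).** *There is an absolute constant $\rho\in(0,1)$ with the following property. For every $p\ge2$ and every deterministic local method on $\mathbb R$, there is a convex $\mathscr C^{p,1}$ function $F$ with a unique minimizer $\bar x$ such that (3) and (4) hold with $\theta=p/(p+1)$, and*

$$|x_k-\bar x|\ge\tfrac67\rho^{k+1}\quad\text{for all }k.$$

**Proof.** Fix a $\mathscr C^\infty$ function $\chi$ with compact support in $(-1,1)$ that equals one on $[-1/4,1/4]$. Choose $\rho\in(0,1/8]$ such that $\rho|\chi'|\le1/4$ and $\rho|\chi''|\le1/4$ everywhere. Put $s_0:=0$ and $h_0(x):=x$.

Given $x_k$, choose $t_k=\pm\rho^{k+1}$ so that $s_{k+1}:=s_k+t_k$ satisfies $|x_k-s_{k+1}|\ge\rho^{k+1}$. Define

$$\chi_k(x):=\chi\big((x-s_k)/\rho^k\big),\qquad h_{k+1}:=h_k-t_k\chi_k,$$

and give the method the germ of $|h_{k+1}|^{p+1}$ at $x_k$. This determines $x_{k+1}$. Let $\bar x:=\lim s_k$, $h:=\lim h_k$, and $F:=|h|^{p+1}$.

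The support of $\chi_{k+1}$ lies in the interval $|x-s_k|\le\rho^k/4$, where $\chi_k=1$. Thus the supports are nested. The support of $\chi_{k+1}$ does not contain $x_k$, so $h=h_{k+1}$ near $x_k$. The method therefore generates the same points when applied to $F$. Since $|\bar x-s_k|\le\rho^k/7$, the stated lower bound follows.

It remains to check the properties of $F$. The function $h$ is continuous, is smooth away from $\bar x$, and satisfies $h(\bar x)=\bar x-\sum_kt_k=0$. At any $x\ne\bar x$, at most one $\chi_k$ has a nonzero derivative of positive order. For that index $k$,

$$\tfrac3{28}\rho^k\le|x-\bar x|\le\tfrac87\rho^k.$$

It follows that, away from $\bar x$,

$$\tfrac34\le h'\le\tfrac54,\qquad|hh''|\le\tfrac12,\qquad h^{(j)}(x)=O(|x-\bar x|^{1-j})\quad(j\ge0).$$

Hence $F^{(j)}(x)=O(|x-\bar x|^{p+1-j})$ for $j\le p+1$, so $F$ is $\mathscr C^{p,1}$. It is convex because

$$F''=(p+1)|h|^{p-1}\big(p(h')^2+hh''\big)\ge0.$$

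Finally, $|F'|\ge\frac34(p+1)F^{p/(p+1)}$ and $F(x)\ge(\frac34|x-\bar x|)^{p+1}$. These are (3) and (4). ∎

## 3. Validity of the method

Following Levy [22], we treat separately the question of whether a limit satisfies the optimality conditions of the original problem. This requires neither (3) nor (4).

### 3.1. Stationarity of cluster points

**Theorem 3.1 (Validity).** *For every cluster point $\bar x$ of the method with elimination, there is a constant $\bar b$ such that*

$$F(z)\ge F(\bar x)-\bar b\|z-\bar x\|^2\quad\text{whenever }\|z-\bar x\|<1.\tag{24}$$

*In particular, $0\in\partial F(\bar x)$. If $F=f_0+\eta\,d(g(\cdot),K)$ and $\bar x\in X$, then $-\nabla f_0(\bar x)\in N_X(\bar x)$.*

**Proof.** If the method stops, (24) follows directly from (5), since $q\ge2$. Otherwise, (18) gives $F(x_k)\to F(\bar x)$ and $\delta_k\to0$, so $F(y_k)\to F(\bar x)$. Fix $z$, and pass to the limit in (5) along a subsequence converging to $\bar x$. This gives (24).

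For the last assertion, restrict (24) to $z\in X$, where $F=f_0$. This shows that $-\nabla f_0(\bar x)$ is a regular normal to $X$ at $\bar x$. ∎

### 3.2. Examples of base steps

Let $q$ be $2$ or $p+1$, and let $c_x$ be the Taylor polynomial of $c$ at $x$ of degree $q-1$. Fix $\beta_0>0$. For $\beta=\beta_0,2\beta_0,4\beta_0,\dots$, find a global solution $y$ of

$$\min\ \varphi(c_x(y))+\beta\|y-x\|^q\quad\text{over }\|y-x\|\le1,\tag{25}$$

and stop as soon as $F(y)\le\varphi(c_x(y))+(\beta/2)\|y-x\|^q$.

**Lemma 3.1.** *This procedure terminates and produces a base step of power $q$.*

**Proof.** There is a function $L(x)$, bounded on bounded sets, such that

$$|F(z)-\varphi(c_x(z))|\le L(x)\|z-x\|^q\quad\text{for }\|z-x\|\le1.$$

The procedure therefore stops with $\beta\le\max\{\beta_0,4L(x)\}$. For every such $z$, the stopping test and the minimality of $y$ give

$$F(y)+\tfrac\beta2\|y-x\|^q\le\varphi(c_x(z))+\beta\|z-x\|^q\le F(z)+(L(x)+\beta)\|z-x\|^q.$$

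This is (5) with $a=\beta_0/2$. ∎

**Remark.** For $q=2$, problem (25) is the prox-linear subproblem of [9] with a fixed trust region. It is strongly convex when $\varphi$ is convex. For $q=p+1$, it is a regularized higher-order model of the kind studied by Doikov and Nesterov [7].

## 4. Convergence rate for a penalty SQP method

We return to problem (1), with $f_0$ and $g$ of class $\mathscr C^{2,1}$. Take $p=q=2$, $c:=(f_0,g)$, and $\varphi(t,z):=t+\eta\,d(z,K)$.

**The penalty SQP method with elimination.** Apply the method of §2.2 with the base steps of §3.2. These are obtained from the convex problems

$$\min\ \nabla f_0(x)[y-x]+\beta\|y-x\|^2+\eta\,d\big(g(x)+\nabla g(x)[y-x],K\big)\quad\text{over }\|y-x\|\le1.$$

For equality and inequality constraints, the strata can be taken to be the sign patterns of $z$, and $\pi$ sets the smallest coordinates of $z$ in modulus to zero. For a semidefinite constraint, the strata can be taken to be the sets of matrices with fixed inertia, and $\pi$ does the same to the eigenvalues. In both cases the elimination step needs only second derivatives and linear algebra. It uses no multiplier estimate.

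To apply Theorem 2.1, we need sufficient conditions for (3). Part (a) below is a standard argument (compare [9] and [24]). Part (b) is close to results of Anitescu [1] for nonlinear programs and of Drusvyatskiy and Ioffe [8] for semialgebraic functions. We include a proof because $c$ need not be tame.

**Lemma 4.1.** *In problem (2), let $\varphi$ be convex. Then (3) holds with $\theta=1/2$ if, for some $\gamma>0$, either of the following holds:*

(a) *$d(x,\{F\le F(\bar x)\})\le\gamma\|v\|$ for all $x$ near $\bar x$ and all $v\in\partial F(x)$ near $0$.*

(b) *$F(x)\ge F(\bar x)+\gamma\|x-\bar x\|^2$ for all $x$ near $\bar x$.*

**Proof.** By [27, Theorem 10.6], $\partial F(x)=\nabla c(x)^T\partial\varphi(c(x))$. Convexity of $\varphi$ then gives a constant $L$ such that

$$F(x)-F(x')\le\|v\|\|x'-x\|+L\|x'-x\|^2$$

for $x,x'$ near $\bar x$ and $v\in\partial F(x)$. Under (a), take $x'$ to be a point of $\{F\le F(\bar x)\}$ nearest to $x$. This gives $F(x)-F(\bar x)=O(\|v\|^2)$ for small $v$. For the remaining $v$, the same bound follows from continuity of $F$. Thus (3) holds.

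Under (b), we show that $\|x-\bar x\|=O(d(0,\partial F(x)))$ near $\bar x$, which implies (a). If this fails, there are points $x_k\to\bar x$ with $x_k\ne\bar x$, and vectors $\lambda_k\in\partial\varphi(c(x_k))$, such that $\nabla c(x_k)^T\lambda_k=o(\|x_k-\bar x\|)$. The $\lambda_k$ are bounded.

Let $P(\xi)$ be the quadratic Taylor polynomial of $c(\bar x+\xi)$. Consider the set of tuples $(t,s,\xi,z,\lambda)$ satisfying

$$t=\|\xi\|>0,\quad\lambda\in\partial\varphi(z),\quad\|z-P(\xi)\|\le st^2,\quad\|\nabla P(\xi)^T\lambda\|\le st.$$

This set is tame, and its closure contains a point with $t=s=0$. By curve selection and the monotonicity theorem [28], it contains a tame $\mathscr C^1$ curve converging to that point, which we may parameterize by $t$.

Put $r(t):=z(t)-P(\xi(t))=o(t^2)$. Tame functions of one variable have one-sided limits, possibly infinite, so l'Hôpital's rule gives $\xi'(t)=O(1)$ and $r'(t)=o(t)$. The tame function $\varphi(z(t))$ is differentiable for small $t>0$, and the subgradient inequality shows that its derivative is $\langle\lambda(t),z'(t)\rangle$. Hence

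$$\frac{d}{dt}\varphi(z(t))=\langle\nabla P(\xi(t))^T\lambda(t),\xi'(t)\rangle+\langle\lambda(t),r'(t)\rangle=o(t).$$

It follows that $F(\bar x+\xi(t))=\varphi(z(t))+o(t^2)=F(\bar x)+o(t^2)$. This contradicts (b). ∎

A *Lagrange multiplier* at $\bar x\in X$ is a vector $\lambda\in N_K(g(\bar x))$ with $\nabla f_0(\bar x)+\nabla g(\bar x)^T\lambda=0$. We also use the stationary point mapping

$$\Sigma(v):=\{x\in X:v\in\nabla f_0(x)+N_X(x)\}.$$

It is *calm* at $(0,\bar x)$ if $d(x,\Sigma(0))=O(\|v\|)$ for $v$ near $0$ and $x\in\Sigma(v)$ near $\bar x$.

**Corollary 4.1 (Convergence of the Penalty SQP Method with Elimination).** *Let $\bar x$ be a local minimizer of (1), where $K$ is closed, convex, and semialgebraic and $f_0$ and $g$ are $\mathscr C^{2,1}$. Assume one of the following:*

(A) *There is a Lagrange multiplier at $\bar x$, and for some $\gamma>0$,*

$$\max\{f_0(x)-f_0(\bar x),\,d(g(x),K)\}\ge\gamma\|x-\bar x\|^2\quad\text{for all $x$ near }\bar x.\tag{26}$$

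(B) *The only $\lambda\in N_K(g(\bar x))$ with $\nabla g(\bar x)^T\lambda=0$ is zero, the mapping $\Sigma$ is calm at $(0,\bar x)$, and $f_0$ is constant on $\Sigma(0)$ near $\bar x$.*

*Then there is an $\bar\eta$ such that, for each $\eta$ in the target set $[\bar\eta,\infty)$, the following holds. If $\|x_0-\bar x\|$ and $\sigma$ are small enough, the iterates converge Q-quadratically to a local minimizer $x^*$ of (1) with $f_0(x^*)=f_0(\bar x)$. Under (A), $x^*=\bar x$.*

**Proof.** We first show that, for large $\eta$, the point $\bar x$ is a local minimizer of $F$ at which (3) holds with $\theta=1/2$.

Under (A), a multiplier $\lambda$ satisfies $\langle\lambda,g(x)-g(\bar x)\rangle\le\|\lambda\|\,d(g(x),K)$. Since the Lagrangian is stationary at $\bar x$, there is an $L$ such that, near $\bar x$,

$$F(x)-F(\bar x)\ge(\eta-\|\lambda\|)\,d(g(x),K)-L\|x-\bar x\|^2.$$

Take $\eta\ge\|\lambda\|+1+L/\gamma$. If $d(g(x),K)\ge\gamma\|x-\bar x\|^2$, this gives $F(x)-F(\bar x)\ge\gamma\|x-\bar x\|^2$. Otherwise, the same bound follows from (26) and $F\ge f_0$. Thus Lemma 4.1(b) applies.

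Under (B), the constraint qualification gives $d(x,X)=O(d(g(x),K))$ near $\bar x$ [27, Example 9.44]. Comparing $x$ with a nearest feasible point, we find that for large $\eta$,

$$F(x)\ge F(\bar x)+d(g(x),K)\quad\text{near }\bar x.\tag{27}$$

At an infeasible $x$, the only subgradient of $F$ is $\nabla f_0(x)+\eta\nabla g(x)^T\lambda$, where $\lambda$ is a unit normal to $K$ at the projection of $g(x)$. By the constraint qualification and compactness, $\|\nabla g(x)^T\lambda\|$ is bounded away from zero near $\bar x$. These subgradients therefore have norm at least one when $\eta$ is large. At a feasible $x$, we have $\partial F(x)\subseteq\nabla f_0(x)+N_X(x)$. Calmness and the constancy of $f_0$ now give condition (a) of Lemma 4.1.

Fix such an $\eta$. We next show that the iterates stay near $\bar x$. Choose $\bar\lambda\in\partial\varphi(c(\bar x))$ with $\nabla c(\bar x)^T\bar\lambda=0$. The subgradient inequality gives $\varphi(c_x(y))\ge F(\bar x)-O(\|x-\bar x\|)$ for $\|y-x\|\le1$. Comparing a solution $y$ of (25) with $x$, we get

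$$\beta_0\|y-x\|^2=O(\|x-\bar x\|).$$

We can therefore shrink the ball $U$ of Lemma 2.1, and take $\sigma$ small, so that all base steps and accepted steps from $U$ end in a neighborhood where $F\ge F(\bar x)$. We also arrange that (3) holds on a neighborhood of the closure of $U$.

As long as $x_k\in U$ and the method has not stopped, we have $0<\delta_k\le\Delta_k$ and $\Delta_{k+1}\ge0$, so (21) holds. If $\|x_0-\bar x\|+E_0$ is less than the radius of $U$, the iterates stay in $U$ and converge to some $x^*$.

We have $F(x^*)=F(\bar x)$. This follows from (18) and (19) if the method does not stop, and from (3) and Theorem 3.1 if it does. Thus (3) also holds at $x^*$, and Theorem 2.1 gives the rate. Under (A), quadratic growth of $F$ forces $x^*=\bar x$. Under (B), inequality (27) shows that $x^*$ is feasible and is a local minimizer of (1). ∎

**Remark.** Case (A) involves no constraint qualification. Condition (26) holds whenever each nonzero critical direction has positive curvature for the Lagrangian of some multiplier, where the multiplier may depend on the direction. To see this, suppose that (26) fails along a sequence $x_k\to\bar x$. Any limit $w$ of $(x_k-\bar x)/\|x_k-\bar x\|$ is critical, meaning that $\nabla f_0(\bar x)[w]\le0$ and $\nabla g(\bar x)[w]$ is tangent to $K$. For every multiplier, the Lagrangian increases by at most $o(\|x_k-\bar x\|^2)$ along the sequence, so its curvature in the direction $w$ is nonpositive.

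Levy [22, Corollary 4.1] assumes that the multipliers converge and that the Hessians of the approximation problems are uniformly invertible. The results in [14, 15, 18] start near one multiplier that satisfies a second-order or noncriticality condition. Corollary 4.1 needs neither assumption, and it covers semidefinite constraints without strict complementarity. In case (B) the minimizers need not be isolated, and calmness is required only of the primal stationary points of the original problem.
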